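# Generalized Vector Quasi-Variational-Like Inequalities for Weakly Monotone Mappings with Pointwise Compact Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ding solved the Generalized Vector Quasi-Variational-Like Inequality Problem (GVQVLIP) for monotone mappings whose values are compact for pointwise convergence, and for weakly monotone mappings whose values are compact for uniform convergence on bounded sets. Under his continuity, openness and coercivity conditions, we show that weak monotonicity and pointwise compactness suffice, provided that the kernel $\eta$ is skew-symmetric and the mapping is bounded on a compact convex set containing the coercivity data. This covers bounded mappings on closed convex subsets of any Banach space with its weak topology. An example shows that skew-symmetry cannot be omitted. As a consequence, every Hausdorff-nonexpansive self-mapping of a bounded closed convex subset of a Hilbert space with nonempty closed convex values has a fixed point.

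**Keywords**—Generalized vector quasi-variational-like inequality, Weakly $C_+$-$\eta$-monotone, Minimax inequality, Nonexpansive set-valued mapping.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. Lin, Yang and Yao [2] and Konnov and Yao [3] treated set-valued operators under weak forms of monotonicity, in which each element of $T(x)$ is compared with only one element of $T(y)$. Shih and Tan [4] solved scalar quasi-variational inequalities for monotone operators. Ding [5] introduced the (GVQVLIP). His Theorem 3.1 solves it for monotone $T$ with $\sigma$-compact values, and his Theorem 3.2 for weakly monotone $T$ with $\delta$-compact values. For scalar problems in a Banach space, these mean weak\* compact and norm compact values, respectively. Later, Kien, Wong and Yao [6] obtained strong solutions for star-pseudomonotone operators, and Cotrina et al. [7,8] studied quasi-equilibrium problems under proper quasimonotonicity and finite intersection properties. Rieger and Weth [9] studied inclusions in Hilbert spaces under a strong form of weak monotonicity, the relaxed one-sided Lipschitz condition with a negative constant.

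The usual existence proofs intersect the sets defined by the Minty inequalities, and so need these sets to be closed. For weakly monotone mappings with $\sigma$-compact values they need not be closed, and neither need the solution set (Remark 2.1).

In this paper, we solve the (GVQVLIP) for such mappings when $\eta$ is skew-symmetric and $T$ is bounded on a compact convex set containing the coercivity data. To our knowledge the result is new even for scalar variational inequalities on the unit ball of a Hilbert space. In Hilbert spaces it also allows the compact values in the fixed point theorems of Markin [10] and Lim [11] to be replaced by closed convex values.

The main tool is a minimax inequality that does not assume weak lower semicontinuity (Lemma 3.2). Its proof uses descent for gap functions, due to Fukushima [12] and Mastroeni [13], together with Browder–Tikhonov regularization [14] and a Kadec-type function. The parametric descent is analogous to Rybiński's continuous selection of fixed points of contractions [15]. The new step is a penalization that forces the regularized solutions to converge in norm. The moving constraint is handled by a partition of unity, as in [4].

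## 2. PRELIMINARIES

Let $E$ and $F$ be real Hausdorff topological vector spaces and $X\subset E$ a nonempty convex set. We write $2^X$ for the family of nonempty subsets of $X$. On the space $L(E,F)$ of continuous linear mappings, $\sigma$ is the topology of pointwise convergence and $\delta$ is that of uniform convergence on bounded sets.

Let $T:X\to2^{L(E,F)}$, $G:X\to2^X$ and $\eta:X\times X\to E$. For $x\in X$, let $C(x)\subset F$ be a closed pointed convex cone with nonempty interior. Put $C_+=\operatorname{co}\bigcup_{x\in X}C(x)$, and let $C_+^*\subset F^*$ be its dual cone. Every $f\in C_+^*\setminus\{0\}$ is positive on each $\operatorname{int}C(x)$.

A *solution* of the (GVQVLIP) is a point $\hat x\in G(\hat x)$ such that
$$\forall y\in G(\hat x),\quad\exists\hat u\in T(\hat x):\quad\langle\hat u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x).$$
It is a *strong solution* if one $\hat u$ serves for all $y$.

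**Special Cases.**

(I) For $G(x)\equiv X$ and $\eta(y,x)=y-x$, this is the problem of [2,3].

(II) For $F=\mathbb R$, $C(x)\equiv[0,\infty)$ and $\eta(y,x)=y-x$, it is the scalar problem of [4].

**DEFINITION 2.1.** (See [5].)

1. $T$ is *$C_+$-$\eta$-monotone* if $\langle v-u,\eta(y,x)\rangle\in C_+$ for all $x,y\in X$, $u\in T(x)$ and $v\in T(y)$. It is *weakly $C_+$-$\eta$-monotone* if, for all $x,y\in X$ and $u\in T(x)$, this holds for some $v\in T(y)$.
2. $T$ is *upper hemicontinuous along segments* if, for all $f\in F^*$ and $e\in E$, the function $z\mapsto\sup_{v\in T(z)}f(\langle v,e\rangle)$ is upper semicontinuous on each segment in $X$.
3. $G$ is *upper hemicontinuous* if $x\mapsto\sup q(G(x))$ is upper semicontinuous for each $q\in E^*$.

**DEFINITION 2.2.** The kernel $\eta$ is *skew-symmetric* if $\eta(x,y)=-\eta(y,x)$. Given $f\in F^*$, we call $T$ *$(f,\eta)$-bounded* on $Z\subset X$ if there is a nonempty symmetric convex $\sigma(E^*,E)$-compact set $A\subset E^*$ such that
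$$|f(\langle u,\eta(y,x)-\eta(y',x)\rangle)|\le\max_{a\in A}a(y-y'),\qquad x,y,y'\in Z,\ u\in T(x).\tag{1}$$

For $\eta(y,x)=y-x$ in a normed space, (1) holds whenever $f\circ T(Z)$ is norm bounded.

When $T$ has $\sigma$-compact values and $f$ is fixed, we put
$$\psi^-(x,y)=\min_{v\in T(y)}f(-\langle v,\eta(y,x)\rangle),\qquad\psi^+(x,y)=\max_{v\in T(y)}f(-\langle v,\eta(y,x)\rangle).$$

**REMARK 2.1.** In case (II), let $X$ be the closed unit ball of $\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Let $G\equiv X$ and $T\equiv\{e_0+b:b\perp e_0,\ \|b\|\le1\}$. This mapping is weakly monotone. The points $-(e_0+e_n)/\sqrt2$, $n\ge1$, are strong solutions. Their weak limit $x$ is not a solution, and $\psi^-(x,-e_0)>0$. Thus neither the solution set nor $\{\psi^-(\cdot,-e_0)\le0\}$ is weakly closed.

**DEFINITION 2.3.** Let $Z$ be a bounded convex subset of a Banach space. We denote by $\mathcal S(Z)$ the set of Lipschitz functions $H:Z\times Z\to\mathbb R$ that are concave in the second variable and satisfy $H(x,x)=0$ and
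$$H(x+t(y-x),y)\le(1-t)H(x,y),\qquad x,y\in Z,\ t\in[0,1].\tag{2}$$
A family $(H_s)_{s\in Z}$ in $\mathcal S(Z)$ is *regular* if it has a common Lipschitz constant and $s\mapsto H_s$ is continuous from the weak topology to the supremum norm.

The set $\mathcal S(Z)$ is a convex cone. It contains $c(x)-c(y)$ for every convex Lipschitz function $c$.

We shall use the following three known results.

**LEMMA 2.1.** (See [16].) *Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\Theta\le\Theta'$ be real functions on $Z\times Z$. Suppose that $\Theta$ is lower semicontinuous in the first variable, $\Theta'$ is concave in the second, and $\Theta'(x,x)\le0$ for all $x$. Then some $x\in Z$ satisfies $\Theta(x,y)\le0$ for all $y\in Z$.*

**LEMMA 2.2.** (See [17].) *Let $U$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $\phi:U\times Y\to\mathbb R$ is lower semicontinuous and convex in the first variable and concave in the second, then $\min_U\sup_Y\phi=\sup_Y\min_U\phi$.*

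**LEMMA 2.3.** (See [18].) *Let $J$ be a real lower semicontinuous function, bounded below, on a nonempty complete metric space $(\mathcal M,d)$. For each $c>0$ there is $x\in\mathcal M$ such that $J(x')\ge J(x)-c\,d(x',x)$ for all $x'\in\mathcal M$.*

The next lemma supplies the regularizing functions. Weak convergence is denoted by $\rightharpoonup$.

**LEMMA 2.4.** *Let $Z$ be a nonempty weakly compact convex subset of a separable Banach space, with diameter at most $1$. Then the space carries*

1. *an inner product norm $|\cdot|\le\|\cdot\|$ that induces the weak topology on $Z$;*
2. *a convex $1$-Lipschitz function $\Phi$, with $0\le\Phi\le1$ on $Z$, such that for sequences in $Z$,*
$$x_n\rightharpoonup x\ \text{ and }\ \limsup_n\Phi(x_n)\le\Phi(x)\quad\Longrightarrow\quad\|x_n-x\|\to0.\tag{3}$$

**PROOF.** Choose functionals $a_i$, $i\ge1$, of norm at most $1$ that separate points, and put $|x|^2=\sum_i2^{-i}a_i(x)^2$. The series converges uniformly on bounded sets. Hence the identity from $Z$ with its weak topology to $(Z,|\cdot|)$ is continuous, and by compactness it is a homeomorphism.

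Let $(z_i)_{i\ge1}$ be norm dense in $Z$ and put $\Phi(x)=\sum_i2^{-i}\|x-z_i\|$. Each function $\Phi-2^{-i}\|\cdot-z_i\|$ is weakly lower semicontinuous. The assumptions in (3) therefore give $\limsup_n\|x_n-z_i\|\le\|x-z_i\|$. Thus $\limsup_n\|x_n-x\|\le2\|x-z_i\|$ for every $i$, and (3) follows. ∎

## 3. EXISTENCE OF SOLUTIONS TO THE (GVQVLIP)

We begin with a parametric descent lemma. Let $Z$, $|\cdot|$ and $\Phi$ be as in Lemma 2.4, and let $(H_s)$ be a regular family. For $0\le\varepsilon\le1$ put
$$\Gamma_s^\varepsilon(x,y)=H_s(x,y)+|x-s|^2-|y-s|^2+\varepsilon\big(\Phi(x)-\Phi(y)\big).$$
This is again a regular family. For a nonempty weakly compact set $D\subset Z$, let $\mathcal C(D)$ be the set of weak-to-norm continuous mappings $D\to Z$. It is complete in the supremum metric.

**LEMMA 3.1.** *Let $0<\varepsilon\le1$ and $\kappa>0$. For $s\in D$, let $\chi_s:Z\to[0,\infty)$ be convex and $1$-Lipschitz, with $s\mapsto\chi_s$ continuous from the weak topology to the supremum norm. Put*
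$$\rho_s(x)=\max_{y\in Z}\big[\Gamma_s^\varepsilon(x,y)-\chi_s(y)\big],\qquad\bar\rho_s(x)=\rho_s(x)+\chi_s(x)\ge0.$$
*Then for each $x_0\in\mathcal C(D)$ there is $x\in\mathcal C(D)$ such that, for all $s\in D$,*

1. $\rho_s(x(s))\le\kappa$;
2. $|x(s)-x_0(s)|\le4\sqrt{\bar\rho_s(x_0(s))}$;
3. $x(s)=x_0(s)$ *whenever* $\rho_s(x_0(s))\le0$.

**PROOF.** *Step 1. The maximizer.* Fix $s\in D$ and $x\in Z$, and let $g=\Gamma_s^\varepsilon(x,\cdot)-\chi_s$. The function $g+|\cdot-s|^2+\varepsilon\Phi$ is concave and continuous. Hence $g$ is strictly concave and weakly upper semicontinuous, and it has a unique maximizer $y=Y_s(x)$. For $0<t<1$,
$$g(y)\ge g((1-t)y+tx)\ge(1-t)g(y)+tg(x)+t(1-t)|y-x|^2.$$
Since $g(x)=-\chi_s(x)$, letting $t\to0$ gives
$$|Y_s(x)-x|^2\le\bar\rho_s(x).\tag{4}$$

Suppose that $s_n\rightharpoonup s$ and $\|x_n-x\|\to0$. The corresponding functions $g_n$ converge uniformly to $g$. So $y_n=Y_{s_n}(x_n)$ is a maximizing sequence for $g$, and $y_n\rightharpoonup y$. Since $g+\varepsilon\Phi$ is weakly upper semicontinuous, $\limsup_n\Phi(y_n)\le\Phi(y)$. By (3), $\|y_n-y\|\to0$. Thus $Y$ (with values in the norm topology), $\rho$ and $\bar\rho$ are jointly continuous, for the weak topology in $s$ and the norm topology in $x$.

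*Step 2. One descent step.* For $t\in[0,1]$ put
$$y=Y_s(x),\quad x'=x+t(y-x),\quad y'=Y_s(x'),\quad\omega=\|y'-y\|.$$
Let $\lambda$ be a common Lipschitz constant of the $\Gamma_s^\varepsilon$ in the first variable. The point $x'$ is at distance $t\omega$ from $x+t(y'-x)$. By (2),
$$\rho_s(x')\le(1-t)\Gamma_s^\varepsilon(x,y')-\chi_s(y')+\lambda t\omega\le(1-t)\rho_s(x)-t\chi_s(y')+\lambda t\omega.$$
Also $\chi_s(x')\le(1-t)\chi_s(x)+t\chi_s(y')+t\omega$. Consequently,
$$\rho_s(x')\le(1-t)\rho_s(x)+(\lambda+1)t\omega,\qquad\bar\rho_s(x')\le(1-t)\bar\rho_s(x)+(\lambda+1)t\omega.\tag{5}$$

*Step 3. Conclusion.* Let $\mathcal M$ consist of those $x\in\mathcal C(D)$ that satisfy assertion 3 and
$$|x(s)-x_0(s)|+4\sqrt{\bar\rho_s(x(s))}\le4\sqrt{\bar\rho_s(x_0(s))},\qquad s\in D.$$
This set is closed and contains $x_0$. The function $J(x)=\max_{s\in D}\rho_s(x(s))$ is continuous on it. It suffices to show that $J\le\kappa$ somewhere on $\mathcal M$.

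Suppose that $J>\kappa$ on $\mathcal M$, and choose $x\in\mathcal M$ by Lemma 2.3 with $c=\kappa/4$. Take a continuous $\theta:D\to[0,1]$ that equals $0$ where $\rho_s(x(s))\le\kappa/4$ and $1$ where $\rho_s(x(s))\ge\kappa/2$. Put
$$x_t(s)=x(s)+t\theta(s)\big(Y_s(x(s))-x(s)\big).$$
By Step 1 and the compactness of $D$, there is $t\in(0,1]$ such that
$$(\lambda+1)\|Y_s(x_t(s))-Y_s(x(s))\|\le\kappa/8,\qquad s\in D.$$
Where $\theta(s)>0$ we have $\bar\rho_s(x(s))\ge\rho_s(x(s))>\kappa/4$. Hence (5) gives, for every $s\in D$,
$$\rho_s(x_t(s))\le\Big(1-\frac{t\theta(s)}2\Big)\rho_s(x(s)),\qquad\bar\rho_s(x_t(s))\le\Big(1-\frac{t\theta(s)}2\Big)\bar\rho_s(x(s)).$$
The second inequality, (4) and $\sqrt{1-r}\le1-r/2$ yield
$$|x_t(s)-x(s)|+4\sqrt{\bar\rho_s(x_t(s))}\le4\sqrt{\bar\rho_s(x(s))}.$$
Moreover $\theta(s)=0$ whenever $\rho_s(x_0(s))\le0$. Thus $x_t\in\mathcal M$. The first inequality gives
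$$J(x_t)\le\max\{\kappa/2,\,(1-t/2)J(x)\}=(1-t/2)J(x)<J(x)-t\kappa/2.$$
Since $\sup_s\|x_t(s)-x(s)\|\le t$, this contradicts the choice of $x$. ∎

**LEMMA 3.2.** *Let $Z$ be a nonempty weakly compact convex subset of a Banach space, and let $(H_s)_{s\in Z}$ be a regular family in $\mathcal S(Z)$. Then there is $z\in Z$ such that $H_z(z,y)\le0$ for all $y\in Z$.*

**PROOF.** *Step 1. Reduction to the separable case.* Choose an increasing sequence of nonempty separable closed convex sets $Z_k\subset Z$ as follows: for every $x$ in a countable dense subset of $Z_k$, the set $Z_{k+1}$ contains a maximizer of $H_x(x,\cdot)$ over $Z$. Let $Z'$ be the norm closure of their union. The mapping $x\mapsto H_x(x,\cdot)$ is continuous from the norm topology to the supremum norm. Hence $\max_{Z'}H_x(x,\cdot)=\max_ZH_x(x,\cdot)$ for all $x\in Z'$. Replacing $Z$ by $Z'$, passing to its closed span and rescaling the norm, we may assume that Lemma 2.4 applies.

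*Step 2. Admissible pairs.* For $x\in\mathcal C(Z)$ and $0<\varepsilon\le1/16$, put
$$D(x,\varepsilon)=\{s\in Z:|x(s)-s|\le28\sqrt\varepsilon\}.$$
This set is weakly compact. It is nonempty because $x$ has a fixed point by Schauder's theorem. Call $(x,\varepsilon)$ *admissible* if
$$\Gamma_s^\varepsilon(x(s),y)\le\varepsilon^2,\qquad s\in D(x,\varepsilon),\ y\in Z.\tag{6}$$
Admissible pairs exist, by Lemma 3.1 with $D=Z$ and $\chi_s=0$.

We claim that for each admissible $(x,\varepsilon)$ there is an admissible $(x',\varepsilon')$ such that
$$\varepsilon'\le\varepsilon^2,\qquad D(x',\varepsilon')\subset D(x,\varepsilon),\qquad\Phi(x(s))\le\Phi(s)+5\varepsilon\ \text{ for }s\in D(x',\varepsilon').\tag{7}$$
Steps 3–5 prove this claim. Write $D=D(x,\varepsilon)$.

*Step 3. Affine majorants.* For $s_0\in D$, (6) says that the concave function $\Gamma_{s_0}^0(x(s_0),\cdot)$ on $Z$ lies below $\varepsilon^2+\varepsilon(\Phi-\Phi(x(s_0)))$. The latter function is convex and $\varepsilon$-Lipschitz on the whole space. By the Hahn–Banach theorem, it has a continuous affine minorant that majorizes the former function on $Z$. This minorant is necessarily $\varepsilon$-Lipschitz. Adding $\varepsilon^2$ to it, we obtain an affine function $\ell$ such that, for all $s$ in a weak neighborhood of $s_0$ in $D$,
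$$\Gamma_s^0(x(s),y)\le\ell(y)\le3\varepsilon^2+\varepsilon\big(\Phi(y)-\Phi(x(s))\big),\qquad y\in Z.\tag{8}$$
Take a finite subcover, the corresponding functions $\ell^1,\dots,\ell^m$, and a subordinate weakly continuous partition of unity $\alpha_1,\dots,\alpha_m$. For each $s\in D$, the affine function $\ell_s=\sum_i\alpha_i(s)\ell^i$ is $\varepsilon$-Lipschitz and satisfies (8). In particular, $\ell_s(x(s))\ge0$.

*Step 4. The new pair.* Define
$$\chi_s(y)=\max\{0,\ \ell_s(y)-\ell_s(s)-\varepsilon^2\}.$$
These functions satisfy the assumptions of Lemma 3.1, and $0\le\chi_s\le\varepsilon$. Each $\ell^i$ is uniformly continuous on $(Z,|\cdot|)$. So we can choose $0<\varepsilon'\le\varepsilon^2$ such that, for $s\in D$ and $w\in Z$,
$$|w-s|\le28\sqrt{\varepsilon'}\quad\Longrightarrow\quad|\ell_s(w)-\ell_s(s)|\le\varepsilon^2/2.\tag{9}$$

Apply Lemma 3.1 with $\varepsilon'$ in place of $\varepsilon$, with $x_0=x|_D$, and with $\kappa=\varepsilon(\varepsilon')^2/2$. Call the resulting mapping $\tilde x$. By (6),
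$$\bar\rho_s(x(s))\le\varepsilon^2+(\varepsilon-\varepsilon')+\varepsilon\le3\varepsilon,$$
so $|\tilde x(s)-x(s)|\le7\sqrt\varepsilon$ on $D$.

Take a weakly continuous $\alpha:Z\to[0,1]$ that equals $1$ where $|x(s)-s|\le14\sqrt\varepsilon$ and $0$ where $|x(s)-s|\ge28\sqrt\varepsilon$. Put $x'=x+\alpha(\tilde x-x)$ on $D$ and $x'=x$ elsewhere. Then $x'\in\mathcal C(Z)$.

*Step 5. Verification of the claim.* Let $s\in D(x',\varepsilon')$. Since $\varepsilon'\le\varepsilon/16$,
$$|x(s)-s|\le7\sqrt\varepsilon+28\sqrt{\varepsilon'}\le14\sqrt\varepsilon.$$
Hence $s\in D$ and $x'(s)=\tilde x(s)$.

For $y\in Z$ put $w=x'(s)+\frac\varepsilon2(y-x'(s))$. By (9), applied to $x'(s)$, and the Lipschitz bound on $\ell_s$, we have $\ell_s(w)-\ell_s(s)\le\varepsilon^2$. Thus $\chi_s(w)=0$. Concavity and assertion 1 of Lemma 3.1 give
$$\tfrac\varepsilon2\,\Gamma_s^{\varepsilon'}(x'(s),y)\le\Gamma_s^{\varepsilon'}(x'(s),w)\le\kappa.$$
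Therefore $(x',\varepsilon')$ is admissible.

Suppose that $\ell_s(s)\le-2\varepsilon^2$. Then (8) gives, for all $y\in Z$,
$$\chi_s(y)\ge\ell_s(y)+\varepsilon^2\ge\Gamma_s^0(x(s),y)+\varepsilon'\ge\Gamma_s^{\varepsilon'}(x(s),y).$$
By assertion 3 of Lemma 3.1, $x'(s)=x(s)$. Now (9) yields $\ell_s(s)\ge\ell_s(x(s))-\varepsilon^2/2\ge-\varepsilon^2/2$, a contradiction. Hence $\ell_s(s)>-2\varepsilon^2$. Taking $y=s$ in (8) gives $\Phi(x(s))\le\Phi(s)+5\varepsilon$, and (7) is proved.

*Step 6. Passage to the limit.* Iterating (7), we obtain admissible pairs $(x_k,\varepsilon_k)$ with $\varepsilon_k\to0$. The nonempty weakly compact sets $D(x_k,\varepsilon_k)$ decrease, so they have a common point $z$. Then $x_k(z)\rightharpoonup z$ and $\Phi(x_k(z))\le\Phi(z)+5\varepsilon_k$. By (3), $\|x_k(z)-z\|\to0$. Passing to the limit in (6) gives
$$H_z(z,y)\le|y-z|^2,\qquad y\in Z.$$
Replace $y$ by $z+t(y-z)$. By concavity, $H_z(z,y)\le t|y-z|^2$ for $0<t\le1$. Letting $t\to0$ completes the proof. ∎

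We can now prove the main theorem. Its new content is case (c). Cases (a) and (b) are Theorems 3.1 and 3.2 of [5] without the paracompactness of $X$.

**THEOREM 3.1.** *Let $E^*$ separate the points of $E$, and let $X\subset E$ be nonempty and convex. Let $G$ be upper hemicontinuous with compact convex values. Let $\eta$ be affine in the first argument and continuous in the second, with $\eta(x,x)=0$. Let $T$ be weakly $C_+$-$\eta$-monotone and upper hemicontinuous along segments, with $\sigma$-compact values. Suppose that, for some $f\in C_+^*\setminus\{0\}$ and $\psi\in\{\psi^-,\psi^+\}$,*

1. *the set $\Sigma=\{x\in X:\sup_{y\in G(x)}\psi(x,y)>0\}$ is open in $X$, or $G\equiv X$;*
2. *there are a nonempty compact convex set $X_0\subset X$ and a nonempty compact set $K\subset X$ such that each $x\in X\setminus K$ admits $y\in G(x)\cap\operatorname{co}(X_0\cup\{x\})$ with $\psi(x,y)>0$.*

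*Suppose also that one of the following holds:*

- *(a) $\psi=\psi^+$ and $T$ is $C_+$-$\eta$-monotone;*
- *(b) $\psi=\psi^-$ and $T$ has $\delta$-compact values;*
- *(c) $\psi=\psi^-$, $\eta$ is skew-symmetric, and $T$ is $(f,\eta)$-bounded on a compact convex set $Z$ with $X_0\cup K\cup G(K)\subset Z\subset X$.*

*Then the (GVQVLIP) has a solution $\hat x$, which is a strong solution if $T(\hat x)$ is convex.*

**PROOF.** Put
$$h(x,e)=\max_{u\in T(x)}f(\langle u,e\rangle),\qquad\varphi(x,y)=-h(x,\eta(y,x)).$$
The function $\varphi$ is concave in $y$ and vanishes on the diagonal. Weak monotonicity gives
$$h(x,\eta(y,x))\le h(y,\eta(y,x)),\tag{10}$$
that is, $\psi^-\le\varphi$. In case (a) we also have $\psi^+\le\varphi$.

In Steps 1–3 we show that some $\hat x\in G(\hat x)$ lies outside $\Sigma$. Suppose not. Then $\Sigma$ is open under either alternative of Condition 1, since $G\equiv X$ forces $\Sigma=X$.

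*Step 1. Separation.* Let $W=X$ in cases (a) and (b), and $W=Z$ in case (c). By Condition 2, $X\setminus\Sigma$ is a compact subset of $K$. Each $z\in X\setminus\Sigma$ lies outside $G(z)$. Hence there is $q_z\in E^*$ such that $z$ belongs to the open set
$$V_z=\{x\in X:q_z(x)>\sup q_z(G(x))\}.$$
By complete regularity, choose a continuous $\beta_z:W\to[0,\infty)$ that vanishes outside $V_z$ and has $\beta_z(z)=2$. In case (c), the topology of the compact set $Z$ coincides with its weak topology. There we take $\beta_z$ of the form
$$\beta_z(x)=2\max\big\{0,\,1-\max_j|a_j(x-z)|\big\},\tag{11}$$
with finitely many $a_j\in E^*$.

Select finitely many of the pairs $(\beta_z,q_z)$, written $(\beta_i,q_i)$ for $1\le i\le n$, such that $\sum_{i=1}^n\beta_i>1$ on $X\setminus\Sigma$. We allow $n=0$ if this set is empty. Put $\beta_0=\max\{0,1-\sum_{i=1}^n\beta_i\}$ and
$$\Theta(x,y)=\beta_0(x)\psi(x,y)+\sum_{i=1}^n\beta_i(x)q_i(x-y).$$
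At each $x\in W$ some coefficient is positive, and $\beta_0=0$ outside $\Sigma$. Thus $\Theta(x,y)>0$ whenever $y\in G(x)$ and either $x\notin\Sigma$ or $\psi(x,y)>0$. Consequently,
$$\forall x\in W,\quad\exists y\in G(x):\quad\Theta(x,y)>0,\tag{12}$$
and for $x\notin K$ this $y$ can be taken in $\operatorname{co}(X_0\cup\{x\})$.

*Step 2. Cases (a) and (b).* Here $\psi(\cdot,y)$ is lower semicontinuous on each compact set $S\subset X$. In case (a) it is a supremum of continuous functions. In case (b), the set $\eta(y,S)$ is bounded, so $(v,x)\mapsto f(\langle v,\eta(y,x)\rangle)$ is continuous on the compact space $(T(y),\delta)\times S$.

By (12), finitely many sets $\{x:\Theta(x,y_j)>0\}$ cover $K$. Let $Z_0$ be the convex hull of $X_0$ and the points $y_j$. It is compact, and each $x\in Z_0$ admits $y\in Z_0$ with $\Theta(x,y)>0$. This contradicts Lemma 2.1, with $\Theta'$ obtained from $\Theta$ by replacing $\psi$ with $\varphi$.

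*Step 3. Case (c).* Enlarge the set $A$ in (1) so that it contains the finitely many functionals $q_i$ and those occurring in (11) for $\beta_1,\dots,\beta_n$. We can keep it symmetric, convex and compact. Put $p(e)=\max_{a\in A}a(e)$. By (1) and skew-symmetry, on $Z$ we have
$$|\varphi(x,y)-\varphi(x,y')|\le p(y-y'),\qquad|\psi^-(x,y)-\psi^-(x',y)|\le p(x-x').\tag{13}$$

For $0<t\le1$ write $x_t=x+t(y-x)$. A skew-symmetric $\eta$ is affine in both arguments, so $\eta(x_t,x)=t\eta(y,x)$ and $\eta(y,x_t)=(1-t)\eta(y,x)$. Applying (10) to $x$ and $x_t$, we obtain
$$\varphi(x_t,y)=-(1-t)h(x_t,\eta(y,x))\le(1-t)\varphi(x,y).$$

Now define
$$H(x,y)=\inf_{w\in Z}\big[\varphi(w,y)+p(x-w)\big],\qquad x,y\in Z.$$
From $\psi^-\le\varphi$ and (13) we get $\psi^-\le H\le\varphi$, and hence $H(x,x)=0$. The function $H$ is concave in $y$ and $1$-Lipschitz for $p$ in each variable. With $w_t=w+t(y-w)$,
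$$H(x_t,y)\le\varphi(w_t,y)+p(x_t-w_t)\le(1-t)\big[\varphi(w,y)+p(x-w)\big].$$
Taking the infimum over $w$ shows that $H$ satisfies (2).

Let $\tilde E$ be the completion of $E/\ker p$ in the norm induced by $p$. Since $A$ is compact, the bipolar theorem shows that every linear functional dominated by $p$ belongs to $A$. The canonical mapping $E\to\tilde E$ is therefore continuous into the weak topology. So the image $\tilde Z$ of $Z$ is weakly compact and convex.

The functions $H$, $q_i$ and $\beta_i$ factor through $\tilde Z$, and by (11) the $\beta_i$ are weakly continuous there. Hence
$$H_s(x,y)=\beta_0(s)H(x,y)+\sum_{i=1}^n\beta_i(s)q_i(x-y)$$
defines a regular family in $\mathcal S(\tilde Z)$. By Lemma 3.2 there is $z\in Z$ with
$$\Theta(z,y)\le H_z(z,y)\le0,\qquad y\in Z.$$
But $G(K)\cup X_0\subset Z$, so for $x=z$ the point $y$ in (12) can be chosen in $Z$. This is a contradiction.

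*Step 4. The point $\hat x$ is a solution.* We have found $\hat x\in G(\hat x)$ with $\psi^-(\hat x,y)\le\psi(\hat x,y)\le0$ for all $y\in G(\hat x)$. Apply this to $y_t=\hat x+t(y-\hat x)$, $0<t\le1$. It gives $h(y_t,\eta(y,\hat x))\ge0$. By hemicontinuity along segments,
$$h(\hat x,\eta(y,\hat x))\ge0,\qquad y\in G(\hat x).$$
So for each $y\in G(\hat x)$, some $\hat u\in T(\hat x)$ satisfies $f(\langle\hat u,\eta(y,\hat x)\rangle)\ge0$. Since $f$ is negative on $-\operatorname{int}C(\hat x)$, the point $\hat x$ is a solution. If $T(\hat x)$ is convex, apply Lemma 2.2 to $\phi(u,y)=-f(\langle u,\eta(y,\hat x)\rangle)$ on $T(\hat x)\times G(\hat x)$. This gives one $\hat u$ for all $y$. ∎

For closed convex subsets of a Banach space, the set $Z$ in case (c) always exists.

**THEOREM 3.2.** *Let $X$ be a nonempty closed convex subset of a Banach space $E$. Let $G$ be upper hemicontinuous for the weak topology, with weakly compact convex values. Let $\eta$ be skew-symmetric, affine in the first argument and Lipschitz on bounded sets. Let $T$ be weakly $C_+$-$\eta$-monotone and upper hemicontinuous along segments, with $\sigma$-compact values. Suppose that, for some $f\in C_+^*\setminus\{0\}$, the mapping $f\circ T$ is bounded on bounded sets and Conditions 1 and 2 of Theorem 3.1 hold for $\psi^-$ in the weak topology.*

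*Then the (GVQVLIP) has a solution $\hat x$, which is a strong solution if $T(\hat x)$ is convex.*

**PROOF.** By upper hemicontinuity, each $q\in E^*$ is bounded above on $G(K)$, so $G(K)$ is bounded. Consider a net $y_\nu\in G(x_\nu)$ with $x_\nu\in K$. Along a subnet, $x_\nu\rightharpoonup x\in K$ and $y_\nu$ converges weak\* to some $y^{**}\in E^{**}$. Then $y^{**}(q)\le\sup q(G(x))$ for all $q\in E^*$. Since $G(x)$ is weakly compact and convex, $y^{**}\in G(x)$. Thus $G(K)$ is weakly compact. By Krein's theorem, so is $Z=\overline{\operatorname{co}}(X_0\cup K\cup G(K))\subset X$.

Each $\eta(y,\cdot)$ is affine and norm continuous, hence weakly continuous. Inequality (1) holds on $Z$ with $A$ a ball of $E^*$. Now apply Theorem 3.1(c) to $f\circ T:X\to2^{E^*}$, using the weak topology on $E$ and the cone $[0,\infty)\subset\mathbb R$. Since $f$ is negative on $-\operatorname{int}C(\hat x)$, the conclusions pass from $f\circ T$ to $T$. ∎

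Taking $G\equiv X$, $X_0=K=X$ and $\eta(y,x)=y-x$ in the scalar case gives the following.

**COROLLARY 3.1.** *Let $X$ be a nonempty weakly compact convex subset of a Banach space $E$. Let $T:X\to2^{E^*}$ be weakly monotone and upper hemicontinuous along segments, with bounded range and weak\* compact convex values. Then there are $\hat x\in X$ and $\hat u\in T(\hat x)$ such that $\langle\hat u,y-\hat x\rangle\ge0$ for all $y\in X$.*

**COROLLARY 3.2.** *Let $X$ be a nonempty bounded closed convex subset of a Hilbert space. Let $S:X\to2^X$ have closed convex values and be nonexpansive for the Hausdorff distance. Then $S$ has a fixed point.*

**PROOF.** Put $T(x)=x-S(x)$. Given $a\in S(x)$, its nearest point $b$ in $S(y)$ satisfies $\|b-a\|\le\|y-x\|$. Hence
$$\langle(y-b)-(x-a),\,y-x\rangle\ge0,$$
and $T$ is weakly monotone. Its range is bounded, its values are weakly compact and convex, and its support functions are Lipschitz in $x$. Corollary 3.1 gives $\hat x\in X$ and $a\in S(\hat x)$ with $\langle\hat x-a,y-\hat x\rangle\ge0$ for all $y\in X$. Taking $y=a$ gives $\hat x=a$. ∎

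**EXAMPLE 3.1.** *Skew-symmetry cannot be omitted from case (c).* Let $B$ be the closed unit ball of $\ell^2$. The Kakutani-type mapping $g(x)=(1-\|x\|,x_1,x_2,\dots)$ sends $B$ into itself, is $\sqrt2$-Lipschitz and has no fixed point. Put $N=I-g$. Then
$$\langle Ny-Nx,y-x\rangle\ge-\|y-x\|^2.$$

Let $\mathcal H$ be the space of Hilbert–Schmidt operators on $\ell^2$, with $\langle R,a\otimes b\rangle=\langle Rb,a\rangle$. Give $E=\ell^2\times\mathcal H$ its weak topology, and identify $X=B\times\{0\}$ with $B$. Take $F=\mathbb R$, $C\equiv[0,\infty)$, $G\equiv X$, and
$$\eta(y,x)=\big(y-x,\ (y-x)\otimes x\big),\qquad T(z)=\{(Nz-Rz,\,R):\|R\|_{\mathcal H}\le1\}.$$
The kernel is affine in $y$ and vanishes on the diagonal. It is weakly continuous in $x$, because it is bounded and its coordinates are weakly continuous. The mapping $T$ has bounded range and weakly compact convex values, and it is Lipschitz for the Hausdorff distance. Inequality (1) holds on $X$ with $A$ a ball.

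For $v=(Nz-Rz,R)\in T(z)$,
$$\langle v,\eta(y,x)\rangle=\langle Nz,y-x\rangle+\langle R(x-z),y-x\rangle.$$
For $z=x$ this equals $\langle Nx,y-x\rangle$, whatever $R$ is. For $z=y$ its maximum over $R$ is
$$\langle Ny,y-x\rangle+\|y-x\|^2\ge\langle Nx,y-x\rangle.$$
So $T$ is weakly $C_+$-$\eta$-monotone. With $X_0=K=Z=X$, every assumption of Theorem 3.1(c) holds except skew-symmetry. A solution $x$, tested at $y=g(x)$, would satisfy $x=g(x)$. Hence there is no solution.

**REMARK 3.1.** For skew-symmetric kernels, and under the boundedness assumption of case (c), Theorem 3.1 improves the results of [5] in the following ways:

1. the monotonicity required in [5, Theorem 3.1] is replaced by weak monotonicity, with Conditions 1 and 2 taken in the form of [5, Theorem 3.2];
2. the $\delta$-compactness required in [5, Theorem 3.2] is replaced by $\sigma$-compactness.

By Example 3.1, neither replacement is possible for arbitrary kernels. We do not know whether the boundedness assumption can be removed.
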